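# Optimal Coverage for Haplotype Assembly via Windows of Bounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mate-pair read gives a noisy indication of whether the alleles at two nearby SNPs lie on the same chromosome. Kamath, Şaşoğlu and Tse found the number of such reads needed to assemble a haplotype by analysing a convolutional code. We give a short, elementary proof of their theorem. The phase of each adjacent pair of SNPs is estimated separately, from a window whose length does not grow with the chromosome. A union bound over constantly many error patterns per window then gives the optimal constant.

## I. Introduction

The two copies of a human chromosome differ mainly at known sites, called single nucleotide polymorphisms (SNPs). The *haplotype* records which allele lies on which copy. A *mate-pair read* reports the alleles at two SNPs of one copy, possibly with errors, and does not say which copy it came from. Haplotype assembly is the task of recovering the haplotype from these reads.

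Suppose that there are $n$ SNPs, that an allele is misread with probability $p$, and that the two SNPs of a read are a bounded random distance $W$ apart. Kamath, Şaşoğlu and Tse [1] showed that the number of reads necessary and sufficient for assembly is asymptotically

$$\frac{n\log n}{\min\{\mathbb E[W],2\}\,\bigl(1-e^{-D(0.5\|2p(1-p))}\bigr)},$$

where $D$ is relative entropy and logarithms are natural. We reprove both directions, for every distribution of $W$ allowed in [1], using only Bézout's identity and elementary probability.

The proof in [1] follows maximum-likelihood (ML) decoding through a trellis with $2^{w-1}$ states, where $w$ bounds $W$. Competing paths can be arbitrarily long. To control them, that proof uses the criterion for a code to be non-catastrophic, computes a weighted free distance, quantizes the path weights, counts the paths at each level and sums the resulting series. We avoid long competitors by analysing an assembler that looks only at bounded windows. No code, trellis, count by weight or series is then needed. One inequality, Lemma 3, both transfers the result to ML and gives the converse. A single term of a Poisson sum replaces the method-of-types lower bound.

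We know of no proof of the theorem other than that of [1]. Si, Vikalo and Vishwanath [2] allow a read to link any two SNPs. Chen, Suh and Goldsmith [3] treat general measurement graphs, up to constant factors. Chen, Kamath, Suh and Tse [4] obtain sharp constants on rings and lines when the range of the reads grows with $n$.

Several of our ingredients are borrowed. The reduction to parities, the comparison of two Poisson counts, the use of a uniform prior and the two extremal error patterns come from [1]. The case analysis in Lemma 2(b) is a finite-window form of the free-distance calculation there. Deciding each bit from a fixed window is known in coding theory as definite decoding [5]. Closest to our use of it is the work of Foster, Reichman and Sridharan [6] on approximate recovery with side information. They run ML on enlarged pieces of constant size and bound its error by a union bound over cuts. Lemma 2(a) is a weak form of the Fine–Wilf periodicity theorem [7]. Everything we use is proved below.

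## II. Reads linking adjacent SNPs

As in [1], every SNP is heterozygous and the positions of the reads are known. The two chromosomes carry a string $S\in\{0,1\}^n$ and its complement, so we identify haplotypes with strings having $S_1=0$. A read on SNPs $i,j$ picks a chromosome by a fair coin and reports its two alleles, each flipped independently with probability $p\neq 1/2$.

The first reported allele is a fair bit independent of the reported parity, so only the parity carries information. We call the read *wrong* if this parity differs from $S_i\oplus S_j$, and *right* otherwise. Reads are wrong independently, with probability

$$\theta=2p(1-p)<\tfrac12 .$$

The total number of reads will be about $cn\log n$ for a constant $c>0$. Put

$$\gamma=c\bigl(1-e^{-D(0.5\|\theta)}\bigr)=c\bigl(1-2\sqrt{\theta(1-\theta)}\bigr)>0 .$$

**Lemma 1.** *For $d>0$, let $q(d)$ be the probability that, among $\mathrm{Poiss}(cd\log n)$ reads, at least as many are wrong as are right. Then*

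$$\frac{n^{-\gamma d}}{(2cd\log n+2)^2}\;\le\; q(d)\;\le\; n^{-\gamma d}.$$

The short proof is in the Appendix.

To see how the lemma is used, suppose that $W=1$, so that each adjacent pair independently receives $\mathrm{Poiss}(c\log n)$ reads. The right reads have a strict majority on every pair with probability $(1-q(1))^{n-1}$. This tends to $1$ if $\gamma>1$ and to $0$ if $\gamma<1$. For general $W$ we again decide one adjacent parity at a time, with a window in place of the pair.

## III. Reads linking SNPs at a random separation

Let $W$ take the values $1,\dots,w$ with fixed probabilities $p_1,\dots,p_w$, and let $\Lambda=\{\ell:p_\ell>0\}$. We assume that $\gcd\Lambda=1$ (see Remark 1). For $\ell\in\Lambda$, call each pair $\{i,i+\ell\}\subseteq[1,n]$ an *edge* of length $\ell$ and weight $p_\ell$. It receives $\mathrm{Poiss}(cp_\ell\log n)$ reads, independently of the other edges. Define the constants

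$$d_*=\min\{\mathbb E[W],2\},\qquad \tau=\min_{\ell\in\Lambda}p_\ell,\qquad R=2w\lceil 2/\tau\rceil .$$

### A. Error patterns on a window

Let $I\subseteq[1,n]$ be an interval of SNPs. For a binary string $s$ on $I$, let $k_I(s)$ be the number of reads with both ends in $I$ whose parity contradicts $s$. A *pattern* $x\in\{0,1\}^I$ *cuts* an edge $\{u,v\}\subseteq I$ if $x_u\ne x_v$. Let $d(x)$ be the total weight of the edges it cuts.

Adding $x$ to $S$ changes the parity on exactly the cut edges. Hence

$$k_I(S\oplus x)-k_I(S)=\#\{\text{right reads on cut edges}\}-\#\{\text{wrong reads on cut edges}\}.\tag{1}$$

Call $x$ *misleading* if this difference is at most $0$. The cut edges carry $\mathrm{Poiss}(c\,d(x)\log n)$ reads in total, so when $d(x)>0$,

$$P(x\text{ is misleading})=q(d(x)).\tag{2}$$

**Lemma 2.** *Let $x\in\{0,1\}^I$.*

*(a) If $|I|\ge 2w$ and $x$ is not constant, then $d(x)\ge\tau$.*

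*(b) If $I=[i-R+1,\,i+R]$ and $x_i\neq x_{i+1}$, then $d(x)\ge d_*$.*

*Proof.* (a) Take $u,v\in I$ with $x_u\ne x_v$. Since $\gcd\Lambda=1$, we can write $v-u$ as a sum of steps $\pm\ell$ with $\ell\in\Lambda$. We order the steps so that the walk from $u$ to $v$ stays in $I$. For every $j\in I$, at least one of $j\pm w$ is in $I$. So while steps of both signs remain, one of them can be taken without leaving $I$. Once only one sign remains, the walk moves monotonically to $v$. Some edge of this walk is cut.

(b) We may assume that $d(x)<2$. Divide each half of $I$ into $\lceil 2/\tau\rceil$ blocks of $2w$ consecutive SNPs. By (a), a block on which $x$ is not constant contributes at least $\tau$ to $d(x)$. Hence $x$ is constant on some block $A$ of the left half and on some block $B$ of the right half.

For each $\ell\in\Lambda$, the edges of length $\ell$ in $I$ form $\ell$ disjoint paths, one for each residue modulo $\ell$. Every such path visits both $A$ and $B$.

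- If $x$ has different values on $A$ and $B$, every path is cut. Thus $d(x)\ge\sum_\ell \ell p_\ell=\mathbb E[W]$.
- If $x$ has the same value on $A$ and $B$, some $j\in\{i,i+1\}$ has the other value and lies strictly between them. For each $\ell$, the path through $j$ is cut on both sides of $j$. Thus $d(x)\ge\sum_\ell 2p_\ell=2$. ∎

### B. Assembly of the whole chromosome

Write $k=k_{[1,n]}$. With $M$ reads in all, the likelihood of a haplotype $s$ is proportional to $\theta^{k(s)}(1-\theta)^{M-k(s)}$. The most likely haplotypes are therefore the minimizers of $k$. Let

$$T=\#\{\text{haplotypes } s: k(s)\le k(S)\}.$$

Thus $T=1$ means that $S$ is the only maximizer of the likelihood. By (1), the distribution of $T$ does not depend on $S$.

**Lemma 3.** *If $S$ is uniformly distributed, every assembler succeeds with probability at most $\mathbb E[1/T]$.*

*Proof.* Condition on the reads. Let $\rho$ be the largest posterior probability of a haplotype, and let $r$ haplotypes attain it. Any assembler succeeds with probability at most $\rho$. With probability $r\rho$, the truth is one of those $r$ haplotypes, and then $T=r$. Hence $\mathbb E[1/T\mid\text{reads}]\ge\rho$. Now average over the reads. ∎

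**Theorem 1** (Kamath, Şaşoğlu and Tse). *The optimal coverage is*

$$c(p)=\frac{1}{\min\{\mathbb E[W],2\}\,\bigl(1-e^{-D(0.5\|\theta)}\bigr)},$$

*in the following sense as $n\to\infty$.*

*(i) If $c>c(p)$, the ML assembler succeeds with probability tending to $1$, uniformly in $S$ and however ties are broken.*

*(ii) If $c<c(p)$, the success probability of any assembler, averaged over $S$, tends to $0$. In particular, so does its worst-case success probability.*

*Proof.* Take $n\ge 2R$.

(i) Here $\gamma d_*>1$. For $1\le i<n$, consider the window $I=[i-R+1,\,i+R]\cap[1,n]$. Choose any $\hat s\in\{0,1\}^I$ minimizing $k_I$, and estimate $S_i\oplus S_{i+1}$ by $\hat s_i\oplus\hat s_{i+1}$. These $n-1$ estimates determine a haplotype.

If the $i$th estimate is incorrect, then $x=\hat s\oplus S$ is a misleading pattern on $I$ with $x_i\ne x_{i+1}$. Lemma 2(b) gives $d(x)\ge d_*$ when the window has full length. Fewer than $2R$ windows are shortened by an end of the chromosome. They still contain at least $R\ge 2w$ SNPs, so there Lemma 2(a) gives $d(x)\ge\tau$. Each window has at most $4^R$ patterns. By (2), Lemma 1 and the union bound, for every $S$ this assembler fails with probability at most

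$$\delta_n=4^R\bigl(n^{1-\gamma d_*}+2R\,n^{-\gamma\tau}\bigr)\longrightarrow 0 .$$

Lemma 3 now gives

$$1-\delta_n\le\mathbb E[1/T]\le 1-\tfrac12P(T\ge2).$$

So $P(T\ge 2)\le2\delta_n$ for every $S$, which proves (i).

(ii) Here $\gamma d_*<1$. Let $m=\lfloor n/(2w)\rfloor-1$. For $j=2w,4w,\dots,2mw$, define a pattern on $[1,n]$ by

$$x^{(j)}=\begin{cases}\text{the indicator of }\{j\}, & \text{if }\mathbb E[W]\ge2,\\ \text{the indicator of }[j+1,n], & \text{if }\mathbb E[W]<2.\end{cases}$$

The first kind cuts two edges of each length $\ell\in\Lambda$, and the second cuts $\ell$ of them. Thus $d(x^{(j)})=d_*$. The cut edges lie in $[j-w,j+w]$, so no edge is cut by two of the patterns. The patterns are therefore misleading independently, each with probability $q=q(d_*)$.

The count $T$ includes $S$, as well as $S\oplus x^{(j)}$ for each misleading $x^{(j)}$. Hence $T\ge 1+N$ with $N\sim\mathrm{Bin}(m,q)$, and by Lemma 1,

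$$\mathbb E\frac1T\le \mathbb E\frac1{1+N}=\int_0^1(1-q+qu)^m\,du\le\frac1{(m+1)q}=O\bigl(n^{\gamma d_*-1}\log^2 n\bigr)\longrightarrow0 .$$

Lemma 3 completes the proof. ∎

The special cases treated separately in [1] are $W=1$, $W$ uniform on $\{1,2\}$, and $W$ uniform on $\{1,\dots,w\}$ with $w\geq3$. They correspond to $d_*=1$, $3/2$ and $2$.

**Remark 1.** The hypothesis in [1] is that the polynomials $1+z+\dots+z^{\ell-1}$, $\ell\in\Lambda$, have no common factor over $\mathbb F_2$. This implies $\gcd\Lambda=1$, because a common divisor $g>1$ of $\Lambda$ would give the common factor $1+z+\dots+z^{g-1}$. When such a $g$ exists, no read links different residue classes modulo $g$, and reliable assembly is impossible.

**Remark 2.** The Poisson model is the one analysed in [1]. The theorem also holds for exactly $M=\lfloor cn\log n\rfloor$ independent reads, each placed on an edge with probability proportional to its weight. To see this, choose $c'$ strictly between $c$ and $c(p)$. The Poisson model with parameter $c'$ consists of $\mathrm{Poiss}(c'(n-\mathbb E[W])\log n)$ such reads. With probability tending to $1$, this number is below $M$ if $c'<c$ and above $M$ if $c'>c$. An assembler may discard reads at random, so both the existence of a successful assembler and statement (ii) carry over. Lemma 3 holds unchanged and gives (i) as before.

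## Appendix: Proof of Lemma 1

Put $t=cd\log n$. The numbers $X$ of wrong reads and $Y$ of right reads are independent Poisson variables with means $\lambda=\theta t$ and $\mu=(1-\theta)t$. Let $\nu=\sqrt{\lambda\mu}$, so that $\lambda\le\nu\le t/2$ and $e^{2\nu-t}=n^{-\gamma d}$. Let $\pi_a=e^{-\nu}\nu^a/a!$ be the $\mathrm{Poiss}(\nu)$ probabilities, with $0^0=1$.

For integers $a\ge b\ge0$,

$$P(X=a,\,Y=b)=e^{-t}\,\frac{\lambda^{a-b}\,\nu^{2b}}{a!\,b!}\le n^{-\gamma d}\,\pi_a\pi_b,$$

with equality when $a=b$. Summing over $a\ge b$ gives the upper bound.

By Markov's inequality, $\pi$ gives mass at least $1/2$ to $[0,t]$, which contains at most $t+1$ integers. So $\pi_a\ge1/(2t+2)$ for some $a$. The single term $P(X=Y=a)=n^{-\gamma d}\pi_a^2$ gives the lower bound. ∎
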